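# A LOWER BOUND FOR "DIVIDE-AND-CONQUER" CALIBRATION OF LONG TESTS: SCALE DRIFT OF THE LS-WASP SAMPLER IN THE 2PL MODEL

Claude

*Autonomous unpublished manuscript*

The LS-WASP algorithm of Xu et al. (2024) calibrates $J$ items by running a modified Pólya-Gamma Gibbs sampler on $K$ subsets of $s$ examinees and merging the draws. This study shows that on long tests the sampler can displace the latent scale, by the same amount in every subset. We consider the two-parameter logistic model with bounded item parameters, $\sqrt s\le J=O(s)$, polynomially many subsets and iterations, and starting values near the truth. Two explicit equations locate all retained item draws to within $s^{-1/2+o(1)}$, provided that $J/s$ is small, or that the item bank is symmetric and the solution is nondegenerate. For symmetric banks and $K\to\infty$, the discriminations are asymptotically multiplied by $(1-cJ/s)^{-1/2}$ when $cJ/s$ has a limit below one. The constant $c$ is explicit, and it is positive when the difficulties are near zero. If $c$ stays away from zero, $K\to\infty$ and $J\ge s^{1/2+\delta}$, the squared Wasserstein distance from the output to the true parameters has exact order $J^3/s^2$. The estimates are then inconsistent when $J$ is proportional to $s$. Standardizing each draw removes the drift.

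Key words: item response theory, divide-and-conquer strategy, Wasserstein posterior, Pólya-Gamma augmentation, scale drift, lower bound.

Operational assessments can involve hundreds of thousands of examinees, which makes Markov chain Monte Carlo calibration of item response theory (IRT) models expensive. Xu et al. (2024) reduce this cost with the location-scatter Wasserstein posterior (LS-WASP) algorithm, which splits $n$ examinees into $K$ subsets of size $s$. For a fixed test, they bound the squared Wasserstein distance between the full posterior and the barycenter of the exact subset posteriors by $O_p(s^{-2})+O_p(n^{-3/2})$. They advise choosing $s$ according to the model, with at least 500 examinees for the two-parameter logistic (2PL) model. This raises the question of how far the method extends when the number of items $J$ also grows.

Three lines of research bear on this question. The first concerns the merging of subset posteriors in fixed dimension (Li et al., 2017; Xue & Liang, 2019; Shyamalkumar & Srivastava, 2022). These results take the powered subset posteriors as the targets of the subset chains. The sampler of Xu et al., however, applies the power only in the item updates. A similar construction appears in Shyamalkumar and Srivastava (2022). For large $K$ it resembles stochastic EM, whose simulation noise adds variance but preserves consistency in regular fixed-dimensional problems (Nielsen, 2000).

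The second line concerns long tests. Cui and Xu (2026) show that the marginal likelihood has nearly flat directions. They nevertheless prove, under regularity conditions, that a constrained marginal maximum likelihood estimator is consistent when the number of items grows polynomially with the sample size. Ma and Liu (2022) show that diffuse priors can inflate the loadings in the exact posterior of a high-dimensional linear factor model.

The third line concerns noisy dynamics near a manifold of equilibria, where noise can produce systematic motion along the manifold (Katzenberger, 1991). Li et al. (2022) and Ziyin et al. (2024) develop this idea for stochastic gradient descent, the latter for symmetries of the loss.

We show that an effect of this third kind limits LS-WASP. Because the item updates are powered and the Pólya-Gamma updates are not, each item exerts a force of order one on the latent scale. The ability prior resists with a stiffness of order $s$, so the scale moves by order $J/s$. We compute the displacement and deduce matching lower and upper bounds on the resulting error. The force vanishes for the ordinary Gibbs sampler and does not come from the priors. To our knowledge, it has not been identified before.

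Section 1 specifies the model, and Sect. 2 describes the algorithm. Section 3 states the assumptions and results. Section 4 compares them with published simulations, and Sect. 5 discusses their scope. All proofs are in the Appendix.

## 1. Models

The response $y_{ij}\in\{0,1\}$ of examinee $i$ to item $j$ follows the 2PL model

$$P(y_{ij}=1\mid\theta_i,a_j,b_j)=p(\psi_{ij}),\qquad \psi_{ij}=a_j(\theta_i-b_j),\qquad p(\psi)=\frac{e^\psi}{1+e^\psi}. \tag{1}$$

Responses are independent given the parameters. The priors are independent, with $\theta_i\sim N(0,1)$, $a_j\sim TN_{(0,\infty)}(0,1/\lambda)$ and $b_j\sim N(0,1/\lambda)$ for a fixed $\lambda>0$. Xu et al. use $\lambda=1/10$. A superscript $*$ marks a true value, and $\eta^*=(a^*,b^*)\in\mathbb R^{2J}$.

Put $v=p(1-p)$ and $w(\psi)=\tanh(\psi/2)/(2\psi)$. A Pólya-Gamma variable $PG(1,\psi)$ has mean $w(\psi)$, variance $-w'(\psi)/\psi$, and exponential tails uniformly in $\psi$ (Polson et al., 2013). Direct calculation gives

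$$\psi w=p-\tfrac12,\qquad w+\psi w'=v,\qquad v/w=\psi/\sinh\psi\le1. \tag{2}$$

## 2. The LS-WASP Algorithm

### 2.1. Preliminaries

The likelihood is invariant under a change of location and scale $g=(\mu,\sigma)$, $\sigma>0$, acting by

$$g\cdot(\theta,a,b)=(\mu+\sigma\theta,\ a/\sigma,\ \mu+\sigma b).$$

The next definition gives the forces that one item exerts on $\mu$ and $\sigma$.

**Definition 1.** (Drift coefficients) For an item $(a,b)$, let $\theta\sim N(0,1)$ and $\phi=(\theta-b,-a)^T$, and evaluate $v$ and $w$ at $a(\theta-b)$. Put $H=E[v\phi\phi^T]$ and $H_c=E[w\phi\phi^T]$. Let $D$ be the diagonal of $H_c$, and let $B$ be its lower triangle including the diagonal. Define

$$L=I-B^{-1}H,\qquad \Xi=\sum_{t\ge0}L^tB^{-1}DB^{-T}(L^T)^t,\qquad X=B^{-1}H\Xi.$$

For $m=0,1$, put $A_m=E[w\,\theta^m(\theta-b)]$ and $G_m=a^2b^mE[w]$. With $\nabla=(\partial_a,\partial_b)^T$, the drift coefficients are

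$$c_m(a,b)=m-2A_mX_{11}+(X\nabla G_m)_2. \tag{3}$$

**Proposition 1.** *The functions $c_0$ and $c_1$ are well defined and continuous. In $b$, $c_0$ is odd and $c_1$ is even. For every $a>0$,*

$$c_1(a,0)=\frac{2\rho_a}{1+\rho_a}-\frac{\rho_b}{1+\rho_b}>0,\qquad \rho_a=1-\frac{E[\theta^2v]}{E[\theta^2w]},\quad \rho_b=1-\frac{E[v]}{E[w]}.$$

Here $\rho_a$ and $\rho_b$ are the fractions of missing information in the Pólya-Gamma augmentation.

### 2.2. Implementation

We analyze the algorithm specified in Sect. 2.2 of Xu et al. (2024).

*Stage 1.* Split the $n=Ks$ examinees at random into $K$ subsets of size $s$.

*Stage 2.* Within a subset, put $\kappa_{ij}=y_{ij}-1/2$ and $Q=\sum_{i,j}(\kappa_{ij}\psi_{ij}-\omega_{ij}\psi_{ij}^2/2)$. One iteration has four steps, each using the latest values of the other variables:

1. Draw $\omega_{ij}\sim PG(1,\psi_{ij})$ independently.
2. Draw $\theta$ from the density proportional to $e^{Q}$ times its prior.
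3. Draw $a$ from the density proportional to $e^{KQ}$ times its prior.
4. Draw $b$ from the density proportional to $e^{KQ}$ times its prior.

*Stage 3.* Shift and rescale each subset's retained draws of each item parameter. The new mean is the average of the subset means, and the new standard deviation is the average of the subset standard deviations. Then pool the draws.

Let $\widehat\pi_K$ be the empirical distribution of the pooled draws, and let $(\widehat a,\widehat b)$ be its mean. The case $K=1$, $s=n$ is the full-data Gibbs sampler, whose output $\widehat\pi_1$ is the benchmark used by Xu et al. We write $W_2$ for the Wasserstein distance of order two and identify a point with its point mass.

## 3. Theoretical Properties

Write $\gamma=J/s$ and $\tau=1/K$. A bar denotes an average over the true items; for example, $\bar c_1=J^{-1}\sum_jc_1(a_j^*,b_j^*)$. The displacement of the scale is a zero of $f=(f_0,f_1)^T$, where

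$$\begin{aligned}
f_0(\mu,\sigma)&=\sigma\mu+\frac Js\Big(1-\frac1K\Big)\bar c_0+\frac{\lambda J}{n}\,\sigma(\mu+\sigma\bar b),\\
f_1(\mu,\sigma)&=\sigma^2-1+\frac Js\Big(1-\frac1K\Big)\bar c_1+\frac{\lambda J}{n}\Big\{\sigma\big(\mu\bar b+\sigma\overline{b^2}\big)-\overline{a^2}/\sigma^2\Big\}.
\end{aligned} \tag{4}$$

The terms in $\lambda J/n$ come from the item priors and are the same for the full-data sampler. The terms in $\bar c_0$ and $\bar c_1$ are created by Stage 2.

### 3.1. Assumptions

Limits are taken as $s\to\infty$, with $C_0>1$ and $\delta_0>0$ fixed.

**Assumption 1.** (Data) The responses follow Eq. (1), the $\theta_i^*$ are i.i.d. $N(0,1)$, and $1/C_0\le a_j^*\le C_0$ and $|b_j^*|\le C_0$ for all $j$.

**Assumption 2.** (Numbers of items and subsets) $\sqrt s\le J\le C_0s$ and $1\le K\le s^{C_0}$.

**Assumption 3.** (Starting values and iterations) Every coordinate of $(\theta,a,b)$ starts within $s^{-\delta_0}$ of its true value. The burn-in is at least $J\log^2s$, and the total number of iterations is at most $s^{C_0}$.

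**Assumption 4.** (Equilibrium) One of the following holds.

(a) $\gamma\le\gamma_0$, where $\gamma_0>0$ is a sufficiently small constant depending on $C_0$ and $\lambda$. Then $g_*=(\mu_*,\sigma_*)$ denotes the unique zero of $f$ near $(0,1)$.

(b) The bank is symmetric, meaning that the map $(a,b)\mapsto(a,-b)$ preserves the multiset of items. Then $g_*=(0,\sigma_*)$, where $\sigma_*$ is the unique positive zero of $f_1(0,\cdot)$, and $\sigma_*$ is required to stay away from zero.

Assumption 3 favors the algorithm, since it allows the chains to start at the truth. Assumption 4(a) requires no symmetry, whereas Assumption 4(b) allows large $J/s$. By Eq. (4), the condition on $\sigma_*$ in (b) is automatic if $K$ is bounded or $\limsup\gamma\bar c_1<1$.

### 3.2. Scale Drift

**Theorem 1.** *Suppose Assumptions 1–4 hold, and fix $\delta>0$. With probability tending to one, every retained draw in every subset satisfies*

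$$\max_j\Big\{\big|a_j-a_j^*/\sigma_*\big|+\big|b_j-\mu_*-\sigma_*b_j^*\big|\Big\}\le s^{-1/2+\delta},\qquad \max_i\big|\theta_i-\mu_*-\sigma_*\theta_i^*\big|\le J^{-1/2+\delta}.$$

All subsets thus agree on the same displaced values. Replacing the average in Stage 3 by a weighted average or a median would leave the displacement in place. For symmetric banks, its size undergoes a phase transition.

**Corollary 1.** *Suppose Assumptions 1–3 hold and the bank is symmetric. Let $\gamma\to\gamma_\infty>0$, $\bar c_1\to c>0$ and $\overline{a^2}\to\alpha$, and let $\overline{b^2}$ converge. The following limits hold in probability, uniformly in $j$.*

*(i) If $K\to\infty$ and $c\gamma_\infty<1$, then $\widehat a_j/a_j^*\to(1-c\gamma_\infty)^{-1/2}$.*

*(ii) For fixed $K$, $\widehat a_j/a_j^*$ tends to a constant $R_K$. As $K\to\infty$, these constants satisfy*

$$R_K\sim\begin{cases}(1-c\gamma_\infty)^{-1/2},&c\gamma_\infty<1,\\[2pt] \{K/(\lambda\alpha\gamma_\infty)\}^{1/4},&c\gamma_\infty=1,\\[2pt] \{K(c\gamma_\infty-1)/(\lambda\alpha\gamma_\infty)\}^{1/2},&c\gamma_\infty>1.\end{cases}$$

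At and above the critical ratio, only the prior on $a$ keeps the scale from collapsing, and adding subsets weakens that prior.

### 3.3. Lower Bound

**Theorem 2.** *Suppose Assumptions 1–4 hold and $|\bar c_1|$ stays away from zero. The following hold with probability tending to one.*

*(i) If $K\to\infty$ and $J\ge s^{1/2+\delta_0}$, then*

$$W_2^2(\widehat\pi_K,\eta^*)\asymp\big\|(\widehat a,\widehat b)-\eta^*\big\|^2\asymp J^3/s^2.$$

*(ii) If $K\ge2$, $J\ge n^{1/2+\delta_0}$, and the full-data run satisfies Assumption 3 with $n$ in place of $s$, then*

$$W_2^2(\widehat\pi_K,\widehat\pi_1)\asymp J^3/s^2.$$

By Proposition 1, the condition on $\bar c_1$ holds for every bank whose difficulties are sufficiently close to zero.

As an example, take $b_j^*=0$, $K\asymp n^{1/3}$, and $J$ a small fixed multiple of $s$. The condition $K=o(\sqrt n)$ of Xu et al. holds, and $J/n\to0$. By Theorem 1, the full-data sampler is consistent, but LS-WASP is inconsistent for every discrimination. Moreover, $n^{-3/2}=o(s^{-2})$ here. Hence any bound of the form $C(J)(s^{-2}+n^{-3/2})$ on $W_2^2(\widehat\pi_K,\widehat\pi_1)$ requires $C(J)$ to grow at least as fast as $J^3$.

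**Remark 1.** Theorem 2 of Xu et al. concerns exact subset posteriors and a fixed test, and our results do not contradict it. They concern the draws that Stage 2 produces.

The drift can be removed by the familiar device of normalizing posterior draws (e.g., Bafumi et al., 2005).

**Corollary 2.** *Suppose Assumptions 1–4 hold. Before Stage 3, replace each draw $(a_j,b_j)$ by $(d_\theta a_j,\ (b_j-m_\theta)/d_\theta)$, where $m_\theta$ and $d_\theta$ are the mean and standard deviation of the abilities in that draw. For each $\delta>0$, the output then satisfies $W_2^2(\widehat\pi_K,\eta^*)\le Js^{-1+\delta}$ with probability tending to one.*

## 4. Comparison with Published Simulations

For small $\gamma$, Eq. (4) implies that splitting the data adds about $a_j^*\bar c_1(1-1/K)J/(2s)$ to $\widehat a_j$. Table 1 rescales the discrimination biases reported by Xu et al. (2024, Table 1).

TABLE 1. Values of $s\times(\text{bias at }K=20\text{ minus bias at }K=1)$, with $s=n/20$.

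| $n$ | $s$ | $J=20$ | $J=40$ | Difference |
|---|---|---|---|---|
| 10,000 | 500 | 18.75 | 22.35 | 3.6 |
| 20,000 | 1,000 | 17.20 | 20.70 | 3.5 |
| 50,000 | 2,500 | 17.50 | 21.00 | 3.5 |

The longer test has the larger excess bias at every sample size. At their median discrimination of about 1.35, quadrature gives $c_1(1.35,0)\approx0.45$ and $c_1(1.35,\pm1)\approx0.30$. These values predict differences of about 5.8 and 3.9, respectively. The comparison is informal: at these test lengths the remainder in Theorem 1 is not negligible, and the theorem does not describe the part of the bias that is constant in $J$.

## 5. Discussion

The subset size needed by LS-WASP depends on the length of the test. In the setting of Theorem 2(i), consistency holds if and only if $J/s\to0$. Standardizing the draws gives consistency throughout the range of Theorem 1 at negligible cost, although we do not claim that it gives correct posterior variances.

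Several questions remain open. Our results describe polynomially long runs from a warm start, and not the stationary distribution. The errors are measured against the truth and against the full-data sampler, and not against the exact posterior. We have not determined the sign of $c_1$ for all items. Tests with $J<\sqrt s$ and multidimensional models also require further work.

## Appendix: Proofs

### A.1. Proof of Proposition 1

Since $B+B^T=H_c+D$,

$$H^{-1}-LH^{-1}L^T=B^{-1}(H_c-H+D)B^{-T}. \tag{5}$$

The right side is positive definite by Eq. (2). Thus $L^T$ is a strict contraction in the norm defined by $H^{-1}$, uniformly over compact sets of items. This gives convergence of $\Xi$ and continuity.

Replacing $(\theta,b)$ by $(-\theta,-b)$ reverses the signs of $A_0$, $G_1$ and all off-diagonal matrix entries. It preserves $A_1$, $G_0$ and the diagonal entries. The parities follow.

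At $b=0$, we have $B=D$ and $L=\operatorname{diag}(\rho_a,\rho_b)$, so $X=D^{-1}(I+L)^{-1}$. Also $A_1=D_{11}$ and $\nabla G_1=(0,D_{22})^T$. Hence $c_1=1-2/(1+\rho_a)+1/(1+\rho_b)$, which is the stated formula. The ratio $v/w$ decreases in $\theta^2$. Chebyshev's covariance inequality, under the normal law weighted by $w$, gives $\rho_a\ge\rho_b>0$. Therefore $c_1>0$. ∎

### A.2. Notation

The proof of Theorem 1 first shows that the chain stays near a rescaled copy of the truth (Lemmas 1–3). It then determines the motion of the scale (Lemma 4).

Fix one subset. "With high probability" means with failure probability $O(s^{-C_0-1})$, which permits a union bound over subsets. Write $Y\lesssim Y'$, or $Y=O_*(Y')$, if $|Y|\le e^{C\sqrt{\log s}}Y'$ for a constant $C$ independent of all indices. Put $\Lambda=\exp\{(\log s)^{2/3}\}$, which dominates every such factor and is $s^{o(1)}$. Write $\tilde O(Y')$ for a quantity bounded by $\Lambda^CY'$. Remainders in vector equations are coordinatewise.

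For martingale differences $d_k$ and $q\ge2$, Rio (2009) gives

$$\Big\|\sum_kd_k\Big\|_{L^q}^2\le(q-1)\sum_k\|d_k\|_{L^q}^2. \tag{6}$$

Take $q$ of order $\log s$ and apply Markov's inequality. With high probability, a sum of $N$ differences with $L^q$ norms $\lesssim Y$ is then $\lesssim N^{1/2}Y$, simultaneously for polynomially many sums. When a predictable coefficient is bounded only on a high-probability event, we replace it by zero whenever it violates the bound. This leaves the sum unchanged on that event.

We condition on $\theta^*$. With high probability, $\max_i|\theta_i^*|\le C\sqrt{\log s}$, and the averages of functions of $\theta_i^*$ used below, finitely many per item, are within $O_*(s^{-1/2})$ of their expectations. In particular, $1\lesssim v(\psi_{ij}^*)\le w(\psi_{ij}^*)\le1/4$.

**Separating the scale.** Let $g_t=(\mu_t,\sigma_t)$ be the intercept and slope in the least squares regression of the abilities at iteration $t$ on $\theta^*$. Write the state as $g_t\cdot x_t$ and the next state as $g_t\cdot x_t^+$. With $x^*=(\theta^*,a^*,b^*)$, put $u_t=x_t-x^*$ and $u_t^+=x_t^+-x^*$.

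For $u\in\mathbb R^{s+2J}$, let $h(u)=(h_0,h_1)^T$ be the intercept and slope in the regression of its ability coordinates on $\theta^*$. Define

$$\mathbf Vh=(h_0+h_1\theta^*,\,-h_1a^*,\,h_0+h_1b^*),\qquad \mathbf Pu=u-\mathbf Vh(u).$$

With $h_t=h(u_t^+)$, we have exactly

$$x_t^+=(h_{t0},1+h_{t1})\cdot x_{t+1},\qquad g_{t+1}=g_t+\sigma_th_t. \tag{7}$$

Let $\mathcal G\subset\mathbb R\times(0,\infty)$ be a fixed compact neighborhood of $(0,1)$, chosen in Sect. A.5. Let $t_*$ be the first time that $g_t\notin\mathcal G$, or the last iteration if there is no such time.

**The updates.** Drop $t$, and write $x=(\theta,a,b)$ and $x^+=(\theta^+,a^+,b^+)$. Since $Q$ is invariant under $g$, the Gaussian updates are equivalent to

$$\begin{aligned}
\partial_{\theta_i}Q(\theta^+,a,b)&=\sigma(\mu+\sigma\theta_i^+)-\varepsilon_i,\\
\partial_{a_j}Q(\theta^+,a^+,b)&=\tau\lambda a_j^+/\sigma^2-\varepsilon_{a_j},\\
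\partial_{b_j}Q(\theta^+,a^+,b^+)&=\tau\lambda\sigma(\mu+\sigma b_j^+)-\varepsilon_{b_j}.
\end{aligned} \tag{8}$$

Here $\varepsilon=P^{1/2}Z$ for abilities and $\varepsilon=(\tau P)^{1/2}Z$ for item parameters. Each $Z$ is a fresh standard normal variable, and

$$P_i=\sigma^2+\sum_ja_j^2\omega_{ij},\quad P_{a_j}=\frac{\tau\lambda}{\sigma^2}+\sum_i\omega_{ij}(\theta_i^+-b_j)^2,\quad P_{b_j}=\tau\lambda\sigma^2+(a_j^+)^2\sum_i\omega_{ij}.$$

We generate the truncated normal by rejection, so Eq. (8) holds if the first proposal is positive. This is verified in Lemma 3.

**Matrices and norms.** Let $\phi_{ij}=\nabla\psi_{ij}(x^*)\in\mathbb R^{s+2J}$, and put

$$\mathbf H=\sum_{i,j}v(\psi_{ij}^*)\phi_{ij}\phi_{ij}^T,\qquad \mathbf H_c=\sum_{i,j}w(\psi_{ij}^*)\phi_{ij}\phi_{ij}^T.$$

Let $\mathbf D$ and $\mathbf B$ be the diagonal and the lower triangle of $\mathbf H_c$, in the order $\theta,a,b$. Put $\mathbf L=I-\mathbf B^{-1}\mathbf H$. Deleting all person–item entries gives $\mathbf H_0$ and $\mathbf B_0$, and we put $\mathbf L_0=I-\mathbf B_0^{-1}\mathbf H_0$. Let $\mathbf N$ be diagonal, with entries $J$ for persons and $s$ for items. From here through Sect. A.3, the norms are

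$$\|u\|_2^2=\frac{u^T\mathbf Nu}{sJ},\qquad \|u\|=\|u\|_2+\Lambda^{-1}\|u\|_\infty.$$

**The decoupled process.** Put $r_{ij}=y_{ij}-p(\psi_{ij}^*)$ and $\chi_{ij}^t=\omega_{ij}^t-w(\psi_{ij}^t)$, where $\psi_{ij}^t$ is the current linear predictor. Given the past, the $\chi_{ij}^t$ are independent and centered, with uniformly exponential tails. Define $\ell_0=0$ and

$$\mathbf B_0(\ell_{t+1}-\ell_t)=-\mathbf H_0\ell_t+\zeta_t,\qquad \zeta_t=\sum_{i,j}(r_{ij}-\psi_{ij}^*\chi_{ij}^t)\phi_{ij}+\varepsilon_t^0. \tag{9}$$

Here $\varepsilon_t^0$ is the noise vector of Eq. (8), with each $P$ replaced by the corresponding entry of $\mathbf D$.

### A.3. Stability up to Scale

**Lemma 1.** *For some $\Lambda_0\lesssim1$, both $\|\mathbf L_0^t\|_\infty$ and $\|(\mathbf{PL})^t\|$ are at most $\Lambda_0(1-1/\Lambda_0)^t$ for all $t$.*

*Proof.* The person entries of $\mathbf L_0$ are $1-\mathbf H_{ii}/\mathbf D_{ii}$, and its item blocks are $L+O_*(s^{-1/2})$. The first bound follows from Eqs. (2) and (5).

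The matrices $\mathbf N^{-1}\mathbf H$ and $\mathbf N^{-1}\mathbf B$ have norms $\lesssim1$ for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$. So do $\mathbf B^{-1}\mathbf N$ and $\mathbf B_0^{-1}\mathbf N$, by $\mathbf N\lesssim\mathbf D$ and forward substitution through the three blocks. The person–item parts of the first two matrices take averages, so they map $\|\cdot\|_2$ to $\|\cdot\|_\infty$ with norm $\lesssim1$. The same is true of $I-\mathbf P$.

We use the classical energy argument for Gauss–Seidel iterations. Put $\mathcal E(u)=u^T\mathbf Hu/(sJ)$. Because $\phi_{ij}^T\mathbf V=0$, we have $\mathcal E(u)=\mathcal E(\mathbf Pu)$ and $(\mathbf{PL})^t=\mathbf{PL}^t$ for $t\ge1$. If $u=\mathbf Pu$, its ability part is orthogonal to $1$ and $\theta^*$, so

$$\sum_i(\phi_{ij}^Tu)^2=a_j^{*2}\sum_iu_i^2+\sum_i\{(\theta_i^*-b_j^*)u_{a_j}-a_j^*u_{b_j}\}^2.$$

Hence $\|\mathbf Pu\|_2^2\lesssim\mathcal E(u)\lesssim\|u\|_2^2$ for every $u$. For $z=-\mathbf B^{-1}\mathbf Hu$,

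$$\mathcal E(u)-\mathcal E(\mathbf Lu)=\frac{z^T(\mathbf D+\mathbf H_c-\mathbf H)z}{sJ}\gtrsim\|z\|_2^2.$$

Also $\mathcal E(u)=-(\mathbf Pu)^T\mathbf Bz/(sJ)\lesssim\mathcal E(u)^{1/2}\|z\|_2$. Each application of $\mathbf L$ therefore removes a fraction $\gtrsim1$ of the energy, which gives the required decay in $\|\cdot\|_2$.

Finally,

$$\mathbf L-\mathbf L_0=\mathbf B_0^{-1}\{(\mathbf B-\mathbf B_0)\mathbf B^{-1}\mathbf H-(\mathbf H-\mathbf H_0)\},$$

so $\|(\mathbf{PL}-\mathbf L_0)u\|_\infty\lesssim\|u\|_2$. The identity

$$(\mathbf{PL})^t=\mathbf L_0^t+\sum_{k<t}\mathbf L_0^{t-1-k}(\mathbf{PL}-\mathbf L_0)(\mathbf{PL})^k$$

transfers the decay to $\|\cdot\|$, after enlarging $\Lambda_0$. ∎

**Lemma 2.** *Consider polynomially many arrays $\alpha_{ij}\lesssim1$ determined by $\theta^*$. With high probability, the following hold at every iteration $t$.*

*(a) All $\omega_{ij}^t$ and all $Z$ are $\lesssim1$. For $\xi\in\{r,\chi^t\}$, the matrix $(\alpha_{ij}\xi_{ij})$ has row sums $\lesssim J^{1/2}$, column sums $\lesssim s^{1/2}$, and spectral norm $\lesssim(sJ)^{1/2}s^{-1/4}$.*

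*(b) The person coordinates $\ell_{t,i}$ are $\lesssim J^{-1/2}$, and the item blocks $\ell_{t,j}$ are $\lesssim s^{-1/2}$.*

*(c) For $\xi\in\{1,r,\chi^t\}$ and $t'\le t+1$,*

$$\frac1s\sum_i\alpha_{ij}\xi_{ij}\ell_{t',i}\lesssim\frac1J,\qquad \frac1J\sum_j\alpha_{ij}\xi_{ij}\ell_{t',j}\lesssim\frac1J.$$

*Proof.* The entrywise bounds follow from the tails, and the row and column bounds follow from Eq. (6). That inequality also shows that distinct columns have inner products $\lesssim s^{1/2}$. By Gershgorin's theorem, the squared spectral norm is $\lesssim s+Js^{1/2}\le2Js^{1/2}$. This proves (a). Part (b) follows from (a), Lemma 1 and

$$\ell_{t'}=\sum_{k<t'}\mathbf L_0^{t'-1-k}\mathbf B_0^{-1}\zeta_k.$$

The geometric weights in this formula have sum $\lesssim1$. For the first bound in (c), it therefore suffices to treat

$$\frac1{sJ}\sum_{i,j'}\alpha'_{ijj'}\xi_{ij}\xi'_{ij'}\qquad\text{and}\qquad\frac1{s\sqrt J}\sum_i\alpha'_{ij}\xi_{ij}Z_i^k,$$

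where $\xi'\in\{r,\chi^k\}$ and the coefficients $\alpha'\lesssim1$ are determined by $\theta^*$.

If $\xi'=\xi$, the terms with $j'=j$ contribute $O_*(1/J)$. Remove them, and regard column $j$ as generated last. In every case, the remaining sum is a martingale in whichever factor is generated later. If that factor is $\xi$, first bound the inner sum over $j'$ by Eq. (6). Both displayed sums are then $\lesssim(sJ)^{-1/2}\lesssim1/J$. Exchanging persons and items proves the second bound, with a diagonal contribution $O_*(1/s)$. ∎

**Lemma 3.** *With high probability, $g_t=(0,1)+o(1)$ for $t\le\lceil\Lambda\rceil$. For $\Lambda\le t<t_*$, Eq. (8) holds and*

$$u_t-\ell_t,\quad u_t^+-\ell_{t+1},\quad u_{t+1}-\ell_{t+1},\quad h_t\qquad\text{are all }\tilde O(1/J).$$

*Proof.* Work on the event of Lemma 2. Put $e_t=u_t-\ell_t$ and $e_t^+=u_t^+-\ell_{t+1}$. Suppose $t<t_*$ and $\|e_t\|\le\Lambda^{-3}$. Set $d=\|e_t\|_\infty+J^{-1/2}$, so that $d\le2\Lambda^{-2}$ and $d^2\lesssim J^{-1}+\Lambda^{-1}\|e_t\|$.

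Consider a point $\tilde x=x^*+\tilde u$ with $\|\tilde u\|_\infty\lesssim d$. Write $\psi=\psi_{ij}(x_t)$ and $\tilde\psi=\psi_{ij}(\tilde x)$. By Eq. (2),

$$\kappa_{ij}-\omega_{ij}\tilde\psi=r_{ij}+p(\psi_{ij}^*)-p(\psi)-w(\psi)(\tilde\psi-\psi)-\chi_{ij}\tilde\psi.$$

Multiplying by $\nabla\psi_{ij}(\tilde x)$, summing and expanding gives

$$\nabla Q(\tilde x)=\zeta_t-\varepsilon_t^0-\mathbf Hu_t-\mathbf H_c(\tilde u-u_t)+\mathbf E\tilde u+\mathbf N\,O_*(d^2), \tag{10}$$

where $\mathbf E=\sum_{i,j}\{(r_{ij}-\psi_{ij}^*\chi_{ij})\nabla^2\psi_{ij}-\chi_{ij}\phi_{ij}\phi_{ij}^T\}$.

At such points, $\mathbf N^{-1}\nabla Q=O_*(d)$, and each $P$ equals its entry of $\mathbf D$ times $1+O_*(d)$. The increment of a coordinate is $P^{-1}$ times the sum of its noise and the derivatives, before the update, of $Q$ and of the weighted log prior. Applying this to $\theta$, $a$ and $b$ in turn shows that every increment is $O_*(d)$. In particular, the first proposals for the $a_j$ are positive, and Eq. (10) applies at the three points in Eq. (8).

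The prior terms in Eq. (8) and the difference $\varepsilon_t-\varepsilon_t^0$ are $\mathbf N\,O_*(d^2)$. Let $\mathbf E_1$ be the lower triangle of $\mathbf E$, and put $\mathbf E_2=\mathbf E-\mathbf E_1$. Then

$$\mathbf B(u_t^+-u_t)=-\mathbf Hu_t+\zeta_t+\mathbf E_1u_t^++\mathbf E_2u_t+\mathbf N\,O_*(d^2). \tag{11}$$

By Lemma 2(a), for $k=1,2$ and every vector $e$,

$$\|\mathbf N^{-1}\mathbf E_ke\|_2\lesssim s^{-1/4}\|e\|_2,\qquad \|\mathbf N^{-1}\mathbf E_ke\|_\infty\lesssim\|e\|_2+J^{-1/2}\|e\|_\infty.$$

Thus $\|\mathbf N^{-1}\mathbf E_ke\|\lesssim\Lambda^{-1}\|e\|$. By all three parts of Lemma 2, each of $\mathbf E_k$, $\mathbf B-\mathbf B_0$ and $\mathbf H-\mathbf H_0$ maps $\ell_t$ and $\ell_{t+1}$ to $\mathbf N\,O_*(1/J)$. Subtract Eq. (9) from Eq. (11), and absorb the term $\Lambda^{-1}\|e_t^+\|$. This yields

$$\|e_t^+-\mathbf Le_t\|\lesssim J^{-1}+\Lambda^{-1}\|e_t\|.$$

Lemma 2(c) gives $h(\ell_{t+1})=O_*(1/J)$. Hence $\|e_t^+\|+|h_t|\lesssim\|e_t\|+1/J$, and Eq. (7) gives $u_{t+1}=\mathbf Pu_t^++O_*(d^2)$. Therefore

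$$\|e_{t+1}-\mathbf{PL}e_t\|\lesssim J^{-1}+\Lambda^{-1}\|e_t\|.$$

Define $\|e\|'=\sup_{k\ge0}(1-1/\Lambda_0)^{-k}\|(\mathbf{PL})^ke\|$. By Lemma 1, $\|e\|\le\|e\|'\le\Lambda_0\|e\|$. For large $s$,

$$\|e_{t+1}\|'\le\Big(1-\frac1{2\Lambda_0}\Big)\|e_t\|'+O_*(1/J).$$

Since $\|e_0\|\lesssim s^{-\delta_0}$, induction preserves $\|e_t\|\le\Lambda^{-3}$ and gives $\|e_t\|\lesssim e^{-t/(2\Lambda_0)}s^{-\delta_0}+1/J$ for $t\le t_*$. The first $\lceil\Lambda\rceil$ values of $|h_t|$ thus have sum $o(1)$, and the first term of the bound is negligible afterward. ∎

### A.4. Motion of the Scale

For one item, define $\Gamma_{m0}=G_m$ and $\Gamma_{m1}=a^2A_m+bG_m$ for $m=0,1$. Equivalently,

$$\Gamma=a^2E\left[w\begin{pmatrix}1&\theta\\ b&\theta^2-b\theta+b^2\end{pmatrix}\right].$$

Its quadratic form at $z=(z_0,z_1)$ is

$$a^2E\Big[w\Big\{\big(z_0+\tfrac12(\theta+b)z_1\big)^2+\tfrac34(\theta-b)^2z_1^2\Big\}\Big].$$

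Hence the item average $\bar\Gamma$ and its inverse are bounded and have uniformly positive definite symmetric parts.

**Lemma 4.** *With high probability, whenever $\Lambda\le t_0<t_1\le\min(t_0+J,t_*)$,*

$$\bar\Gamma\sum_{t_0\le t<t_1}h_t=-\frac1J\sum_{t_0\le t<t_1}f(g_t)+\tilde O(s^{-1/2}).$$

*Proof.* Sums over $t$ run over this window, whose length is $T\le J$.

*Step 1: An exact identity.* For $m=0,1$, exchanging the order of summation gives

$$\sum_i(\theta_i^+)^m\partial_{\theta_i}Q(\theta^+,a,b)=\sum_jF_{mj},\qquad F_{mj}=a_j\sum_i(\theta_i^+)^m\{\kappa_{ij}-\omega_{ij}a_j(\theta_i^+-b_j)\}. \tag{12}$$

Fix $j$ and suppress it. Put $S_m=\sum_i\kappa_i(\theta_i^+)^m$, $\Omega=\sum_i\omega_i$, $\Delta a=a^+-a$ and $\Delta b=b^+-b$. Let $Q_a$ and $Q_b$ be the two item derivatives in Eq. (8). Their definitions give

$$\sum_i\omega_i(\theta_i^+-b)^2=\frac{S_1-bS_0-Q_a}{a^+},\qquad \sum_i\omega_i(\theta_i^+-b)=\frac{S_0}{a^+}+\frac{Q_b}{(a^+)^2}+\Omega\Delta b.$$

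Substituting the first formula in $F_1-bF_0$ and the second in $F_0$ yields

$$F_m=S_m\Big\{\Delta a-\frac{(\Delta a)^2}{a^+}\Big\}-a^2b^m\Omega\,\Delta b+m\frac{a^2}{a^+}Q_a-b^m\Big(\frac a{a^+}\Big)^2Q_b. \tag{13}$$

*Step 2: Expansion for one item.* Evaluate the quantities of Definition 1 at the true item. Let $\varphi_i=(\theta_i^*-b^*,-a^*)^T$, let $\mathbf H_j$ be the item's block of $\mathbf H$, and put

$$U_t=s^{1/2}\Big(\ell_{t,j}-\mathbf H_j^{-1}\sum_ir_i\varphi_i\Big),\qquad \Delta U=U_{t+1}-U_t,\qquad \tilde\chi_t=s^{-1/2}\sum_i\chi_i^t.$$

These are all $\tilde O(1)$. By Lemma 3, $(\Delta a,\Delta b)^T=s^{-1/2}\Delta U+\tilde O(1/J)$, and the item coordinates of $u_t$ are $\tilde O(s^{-1/2})$. Telescoping with Eq. (7) gives

$$\sum_t\Delta a=-a^*\sum_th_{t1}+\tilde O(s^{-1/2}),\qquad \sum_t\Delta b=\sum_t(h_{t0}+b^*h_{t1})+\tilde O(s^{-1/2}). \tag{14}$$

Now expand the coefficients in Eq. (13) about $x^*$, using $\kappa_i=p(\psi_i^*)-1/2+r_i$ and $\omega_i=w(\psi_i)+\chi_i$. Terms linear in the ability deviations are $\tilde O(s/J)$ by Lemmas 2(c) and 3. Quadratic remainders have the same bound. Thus

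$$\begin{aligned}
S_m&=sa^*A_m+k_m+\tilde O(s/J),\\
a^2b^m\Omega&=sG_m+k_m'+s^{1/2}\{\nabla G_m^TU_t+a^{*2}b^{*m}\tilde\chi_t\}+\tilde O(s/J),
\end{aligned}$$

where $k_m$ and $k_m'$ are $\tilde O(s^{1/2})$ and do not depend on $t$.

Insert these expansions and Eq. (8) in Eq. (13). Use $a^2/a^+=a-a\Delta a/a^+$ in the term containing $\varepsilon_a$, and use Eq. (14) for the coefficients that do not depend on $t$. The other errors are $\tilde O(s^{1/2}/J)$ per iteration, since $J^{-1/2}=O(s^{1/2}/J)$. We obtain

$$\sum_tF_m=-s\Big(\Gamma\sum_th_t\Big)_m+\sum_t(Y_t+\mathcal N_t)+\tau\lambda\sum_t\Big\{\frac{ma^{*2}}{\sigma_t^2}-b^{*m}\sigma_t(\mu_t+\sigma_tb^*)\Big\}+\tilde O(s^{1/2}), \tag{15}$$

where $\mathcal N_t=-ma\varepsilon_a+b^m(a/a^+)^2\varepsilon_b$ and

$$Y_t=-A_m(\Delta U)_1^2-\{\nabla G_m^TU_t+a^{*2}b^{*m}\tilde\chi_t\}(\Delta U)_2+m(\tau D_{11})^{1/2}Z_a(\Delta U)_1.$$

The two terms of $\mathcal N_t$ are martingale differences in the order of the updates, each of size $\tilde O(s^{1/2})$. By Eq. (6), their sum over both $j$ and $t$ is $\tilde O(Js^{1/2})$.

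*Step 3: Averaging over iterations.* Equation (9) gives

$$U_{t+1}=LU_t+B^{-1}\nu_t+\tilde O(s^{-1/2}),\qquad \nu_t=-s^{-1/2}\sum_i\psi_i^*\chi_i^t\varphi_i+(\tau D)^{1/2}(Z_a,Z_b)^T.$$

Given the past, $\nu_t$ and $\tilde\chi_t$ are centered. The Pólya-Gamma variance is Lipschitz in $\psi$. By Eq. (2) and Lemma 3, their conditional moments are therefore

$$\operatorname{Var}(\nu_t)=H_c-H+\tau D+\tilde O(J^{-1/2}),\qquad \operatorname{Cov}(\nu_t,\tilde\chi_t)=\nabla E[w]+\tilde O(J^{-1/2}).$$

Sum the outer products of the recursion and apply Eq. (6). The matrix $\mathcal S=\sum_tU_tU_t^T$ satisfies

$$\mathcal S=L\mathcal SL^T+TB^{-1}(H_c-H+\tau D)B^{-T}+\tilde O(J^{1/2}).$$

By Eq. (5) and the definition of $\Xi$, it follows that $\mathcal S=T\{H^{-1}-(1-\tau)\Xi\}+\tilde O(J^{1/2})$.

Put $\Psi=-B^{-1}+(1-\tau)X$. The recursion and Eq. (6) now give, up to errors $\tilde O(J^{1/2})$,

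$$\sum_t\Delta U\,U_t^T=T\Psi,\qquad \sum_t\tilde\chi_t\Delta U=TB^{-1}\nabla E[w],\qquad \sum_t(\tau D_{11})^{1/2}Z_a(\Delta U)_1=T\tau.$$

Telescoping $U_{t,1}^2$ gives $\sum_t(\Delta U)_1^2=-2T\Psi_{11}$ to the same accuracy. Omitting stars, the coefficient of $T$ in $\sum_tY_t$ is thus

$$\begin{aligned}
&2A_m\Psi_{11}-(\Psi\nabla G_m)_2-a^2b^m(B^{-1}\nabla E[w])_2+m\tau\\
&\qquad=-(1-\tau)c_m+\Big\{m-\frac{2A_m}{w_2}+w_0\big(B^{-1}\nabla(a^2b^m)\big)_2\Big\},
\end{aligned}$$

where $w_k=E[w(\theta-b)^k]$. We have $A_m=mw_2+b^mw_1$, and the second row of $B^{-1}$ is $\big(w_1/(aw_0w_2),\ 1/(a^2w_0)\big)$. The expression in braces therefore equals

$$m-2m-2b^mw_1/w_2+2b^mw_1/w_2+m=0.$$

Hence $\sum_tY_t=-T(1-\tau)c_m+\tilde O(s^{1/2})$.

*Step 4: The ability side.* By Eq. (8), the left side of Eq. (12) is

$$\sum_i(\theta_i^+)^m\{\sigma(\mu+\sigma\theta_i^+)-\varepsilon_i\}.$$

By Lemmas 2 and 3, the first two empirical moments of $\theta^+$ are $\tilde O(s^{-1/2})$ and $1+\tilde O(s^{-1/2})$. Write $\theta_i^+=\theta_i^\circ+P_i^{-1/2}Z_i$, where $\theta_i^\circ$ is the conditional mean. Then $\theta_i^+\varepsilon_i=\theta_i^\circ\varepsilon_i+Z_i^2$.

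The variables $\varepsilon_i$, $\theta_i^\circ\varepsilon_i$ and $Z_i^2-1$ are martingale differences, and their sums over $i$ and $t$ are $\tilde O(Js^{1/2})$. Up to this error, the left side of Eq. (12) sums to $s\sum_t\sigma_t\mu_t$ for $m=0$ and to $s\sum_t(\sigma_t^2-1)$ for $m=1$. Equating this with the sum of Eq. (15) over $j$ and dividing by $sJ$ proves the lemma. ∎

### A.5. Proof of Theorem 1

By Lemma 3, $\sigma_t$ has total variation $\tilde O(1)$ over a window. Lemma 4, Eq. (7) and summation by parts give

$$g_{t_1}-g_{t_0}=-\frac1J\sum_{t_0\le t<t_1}\sigma_t\bar\Gamma^{-1}f(g_t)+\tilde O(s^{-1/2}). \tag{16}$$

We now choose $\mathcal G$ so that $\sigma\bar\Gamma^{-1}f(g)=\mathcal M(g)(g-g_*)$ on $\mathcal G$, where $\mathcal M$ is bounded and $I-\mathcal M(g)/J$ has norm at most $1-c'/J$ for a constant $c'>0$.

*Under Assumption 4(a),* put $\Upsilon=\operatorname{diag}(1,2)$ and use the norm $(z^T\Upsilon z)^{1/2}$. Let $\mathcal G$ be the ball of radius $\varrho$ about $(0,1)$. The Jacobian of $f$ on $\mathcal G$ is $\Upsilon+O(\varrho+\gamma)$, and $f(0,1)=O(\gamma)$. Choose $\varrho$ small and then $\gamma_0$ small. The map $g\mapsto g-\Upsilon^{-1}f(g)$ is then a contraction of $\mathcal G$, so $f$ has a unique zero $g_*$ there, within $\varrho/4$ of $(0,1)$. Moreover, $\mathcal M=\bar\Gamma^{-1}\Upsilon+O(\varrho+\gamma)$. Since $\Upsilon\bar\Gamma^{-1}\Upsilon$ has a uniformly positive definite symmetric part, the norm bound follows.

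*Under Assumption 4(b),* we have $\bar b=\bar c_0=0$, and $\bar\Gamma$ is diagonal. Then $f_0=(1+\lambda J/n)\sigma\mu$, while $f_1$ depends only on $\sigma$ and has derivative at least $2\sigma$. Take a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$ containing $1$ and $\sigma_*$, and let $\mathcal G=[-1,1]\times[\sigma_-/2,2\sigma_+]$. We can take $\mathcal M$ diagonal, with entries between two positive constants.

Put $z_t=g_t-g_*$, and let $\tilde z_t=z_{t_0}-J^{-1}\sum_{t_0\le k<t}\mathcal M(g_k)z_k$. Within a window, Eq. (16) gives $z_t-\tilde z_t=\tilde O(s^{-1/2})$. Therefore

$$\tilde z_{t+1}=\{I-\mathcal M(g_t)/J\}\tilde z_t+\tilde O(s^{-1/2}/J).$$

Iterating gives

$$z_t=\Pi_{t_0,t}\,z_{t_0}+\tilde O(s^{-1/2}), \tag{17}$$

where $\Pi_{t_0,t}$ is the ordered product of the matrices $I-\mathcal M(g_k)/J$. Over successive windows of length $J$, the errors form a geometric series. Thus Eq. (17) holds with $t_0=\lceil\Lambda\rceil$ for all $t_0\le t\le t_*$.

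Recall that $g_{t_0}=(0,1)+o(1)$. In case (a), Eq. (17) keeps $g_t$ within $\varrho/2+o(1)$ of $(0,1)$. In case (b), $\Pi_{t_0,t}$ is diagonal with entries in $[0,1]$. Then $\mu_t=o(1)$, and $\sigma_t$ stays within $o(1)$ of the interval between $1$ and $\sigma_*$. In both cases $g_{t_*}\in\mathcal G$, so $t_*$ is the last iteration.

For $t\ge J\log^2s$, Eq. (17) gives $g_t=g_*+\tilde O(s^{-1/2})$. The state is $g_t\cdot(x^*+u_t)$, and Lemmas 2(b) and 3 bound $u_t$. A union bound over the $K$ subsets completes the proof. ∎

### A.6. Proofs of the Remaining Results

*Proof of Corollary 1.* Assumption 4(b) holds in both parts. Theorem 1 gives $\widehat a_j/a_j^*=1/\sigma_*+o_p(1)$ uniformly in $j$, where

$$\big(1+\lambda\gamma\tau\,\overline{b^2}\big)\sigma_*^4-\{1-\gamma(1-\tau)\bar c_1\}\sigma_*^2-\lambda\gamma\tau\,\overline{a^2}=0.$$

Solving this quadratic in $\sigma_*^2$ and taking the stated limits proves both parts. ∎

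*Proof of Theorem 2.* By Theorem 1, each subset mean is within $s^{-1/2+\delta}$ of the corresponding coordinate of $g_*\cdot\eta^*$, and each subset standard deviation is at most $s^{-1/2+\delta}$. Stage 3 preserves both bounds, so

$$W_2^2(\widehat\pi_K,g_*\cdot\eta^*)\le4Js^{-1+2\delta}. \tag{18}$$

For $\delta<\delta_0$, this is $o(J^3/s^2)$. In part (ii), the full-data run also satisfies Assumptions 1–4, so the same bound holds for $\widehat\pi_1$ and its own equilibrium.

Let $g'=(0,1)$ in part (i), and let $g'$ be the full-data equilibrium in part (ii). For the function $f$ of the $K$-subset run, Eq. (4) gives, respectively,

$$f(g')=\gamma\{(\bar c_0,\bar c_1)^T+o(1)\}\qquad\text{and}\qquad f(g')=\gamma(1-\tau)(\bar c_0,\bar c_1)^T.$$

Thus $|f(g')|\asymp\gamma$. The function $f$ is bi-Lipschitz on $\mathcal G$ in case (a), and on compact segments of $\{0\}\times(0,\infty)$ in case (b). Hence $|g_*-g'|\asymp\gamma$. By Assumption 1, the squared Euclidean distance between $g_*\cdot\eta^*$ and $g'\cdot\eta^*$ has order $J|g_*-g'|^2\asymp J^3/s^2$. The triangle inequality and Eq. (18), which also bounds the squared error of the mean, give the result. ∎

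*Proof of Corollary 2.* Standardizing $g_t\cdot x_t$ gives the same result as standardizing $x_t$. The ability part of $u_t$ is $\tilde O(J^{-1/2})$ and orthogonal to $1$ and $\theta^*$. The abilities in $x_t$ therefore have mean $\tilde O(s^{-1/2})$ and standard deviation $1+\tilde O(s^{-1/2})$. Every standardized item draw is then $\eta^*+\tilde O(s^{-1/2})$, and the argument for Eq. (18) applies. ∎
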